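# On subdirect products covered by a projective module and applications to system theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over commutative regular domains we extend a theorem on subdirect factors of a projective module from isomorphisms to epimorphisms. Let a f.g. projective module $P$ map onto a subdirect product $M\times_T N$ with a kernel of rank $\rho$. If $T$ has grade at least $\rho+2$, then at every prime the analytic spreads of $M$ and $N$ add up to at most the rank of $P$. We also determine the least rank of a controller for two classes of multidimensional systems. For a system of linear PDEs with constant complex coefficients and homogeneous rows, the least rank of a constant coefficient controller that leaves a finite-dimensional solution space is the dimension of the complex wave cone.

## 1. Introduction

This paper studies what remains of a theorem on regular interconnections of linear systems when the interconnection is no longer regular. The theorem is due to Napp Avelli, van der Put, and Rocha for polynomial and Laurent polynomial rings [NR, Theorem 18], and to Barakat in the form below. Let $A$ and $B$ be submodules of a finitely generated projective $R$-module $P$, and set
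$$M=P/A,\qquad N=P/B,\qquad T=P/(A+B).$$
Then $P/(A\cap B)$ is the subdirect product $M\times_TN$.

**Theorem 1.1** ([Ba, Theorem 7.1]). *Let $R$ be a two-sided Noetherian domain. If $A\cap B=0$ and $T$ has grade at least $2$, then the torsion-free factors of $M$ and $N$ are projective.*

For most $M$, therefore, $T$ can only be made small by allowing $A$ and $B$ to overlap. We ask how large the overlap $\rho=\operatorname{rk}(A\cap B)$ has to be.

The answer involves the excess $\delta_{\mathfrak p}(M)\ge0$ of the analytic spread of $M_{\mathfrak p}$ over its rank. For every commutative regular domain, including those of ramified mixed characteristic, we prove
$$\operatorname{grade}T\ge\rho+2\quad\Longrightarrow\quad \delta_{\mathfrak p}(M)+\delta_{\mathfrak p}(N)\le\rho\quad\text{for all primes }\mathfrak p. \tag{1}$$
The case $\rho=0$ is Theorem 1.1 for these rings. Both bounds in (1) are sharp, and (1) is false over a three-dimensional quadric cone.

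Over polynomial rings we obtain exact answers in two cases. If the field is infinite and $M$ is locally free outside finitely many closed points, the least $\rho$ that achieves $\operatorname{grade}T\ge c$ is $\min\{c-1,\max_{\mathfrak p}\delta_{\mathfrak p}(M)\}$, for $1\le c\le\dim R$. If the field is algebraically closed and $A$ is generated by homogeneous rows, we compute the least dimension of $T$ for each rank of $B$. It is attained by a module $B$ generated by constant rows.

The closest earlier results are generalizations of Krull's principal ideal theorem. Eisenbud and Evans [EE], Bruns [Br], and Eisenbud, Huneke, and Ulrich [EHU] bound the heights of order ideals in terms of ranks. Kleiman and Thorup [KT1, KT2], extending work of Rees and Böger, bound the codimension of the locus where a module is not integral over a submodule. Their inequality gives (1) when $N$ is projective. Applied to $P\to M\oplus N$, it gives $\delta_{\mathfrak p}(M\oplus N)\le\rho$ over any universally catenary domain. This is weaker than (1): for the maximal ideal $\mathfrak m$ of an $n$-dimensional regular local ring, $\delta_{\mathfrak m}(\mathfrak m\oplus\mathfrak m)=\delta_{\mathfrak m}(\mathfrak m)=n-1$. The new point in (1) is that over a regular ring the two contributions add up, as they do in Serre's dimension inequality. Our proof borrows Serre's reduction to the diagonal and his treatment of ramified rings as hypersurfaces [Se, Chapter V].

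Section 2 translates the question into system theory, and Section 3 recalls Rees algebras. In Section 4 we derive (1) from an intersection theorem, which is proved in Section 5. Section 6 determines when analytic spreads may be replaced by numbers of generators. The exact answers are in Section 7. Appendix A contains a partial converse of (1) and the examples that show its sharpness.

**Convention:** From now on rings are commutative and Noetherian, except in Remark 7.5. The ring $R$ is a domain, and $P,A,B,M,N,T$ are as above, with $q=\operatorname{rk}P$. We write $\overline M$ for the torsion-free factor of $M$. The zero module has infinite grade and dimension $-1$. Over a regular ring, grade and codimension agree.

## 2. Interconnections and their redundancy

Let $R=\mathbb C[x_1,\dots,x_n]$ act on $\mathcal F=C^\infty(\mathbb R^n,\mathbb C)$ by partial derivatives, and let $P=R^q$. Under the duality $\operatorname{Hom}_R(-,\mathcal F)$ of [Ob], the submodule $A$ consists of the equations of a plant and $B$ of those of a controller. The common solutions form their interconnection $\operatorname{Hom}_R(T,\mathcal F)$. Its degree of autonomy is the codimension of $T$, and it is finite-dimensional exactly when $T$ has finite length. The interconnection is regular if $A\cap B=0$.

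The following definition makes sense over any domain.

**Definition 2.1.** The **redundancy** of the pair $A,B$ is $\rho=\operatorname{rk}(A\cap B)$.

It counts the independent controller equations that already follow from the plant. If $T$ is torsion, the exact sequence $0\to A\cap B\to P\to M\oplus N\to T\to0$ gives
$$\rho=q-\operatorname{rk}M-\operatorname{rk}N=\operatorname{rk}B-\operatorname{rk}M. \tag{2}$$
For a fixed plant, minimizing the redundancy thus amounts to minimizing the rank of the controller. No bound is placed on the number of generators of $B$ or on their degrees.

## 3. Rees algebras and analytic spread

Write $\mathbb P(M)=\operatorname{Proj}\operatorname{Sym}(M)$, and let $\pi:\mathbb P(P)\to\operatorname{Spec}R$ be the projection. Inside $\mathbb P(P)$ we have
$$\mathbb P(M)\cap\mathbb P(N)=\mathbb P(T),\qquad \pi(\mathbb P(T))=\operatorname{Supp}T. \tag{3}$$

The **Rees algebra** $\mathcal R(M)$ is $\operatorname{Sym}(M)$ modulo its $R$-torsion. It is a graded domain of transcendence degree $\operatorname{rk}M$ over $R$, and its degree one part is $\overline M$. Put
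$$Y_M=\operatorname{Proj}\mathcal R(M)\subseteq\mathbb P(M).$$
This inclusion is an equality over the open set where $M$ is locally free.

**Definition 3.1.** The **analytic spread** of $M$ at a prime $\mathfrak p$ is $\ell_{\mathfrak p}(M)=\dim\mathcal R(M)\otimes_R\kappa(\mathfrak p)$. We set
$$\delta_{\mathfrak p}(M)=\ell_{\mathfrak p}(M)-\operatorname{rk}M,\qquad \delta(M)=\max_{\mathfrak p}\delta_{\mathfrak p}(M).$$

The fiber of $Y_M$ over $\mathfrak p$ has dimension $\ell_{\mathfrak p}(M)-1$. Semicontinuity of fiber dimension gives $\delta_{\mathfrak p}(M)\ge0$. On the other hand, $\ell_{\mathfrak p}(M)$ is at most the minimal number $\mu(\overline M_{\mathfrak p})$ of generators. The next fact is standard.

**Lemma 3.2.** *If $R$ is normal, then $\delta_{\mathfrak p}(M)=0$ if and only if $\overline M_{\mathfrak p}$ is free.*

*Proof.* Freeness clearly implies $\delta_{\mathfrak p}(M)=0$. For the converse, pass to $R[t]_{\mathfrak p[t]}$, so that $R$ is local with infinite residue field. Choose $\operatorname{rk}M$ elements of $\overline M$ that form a system of parameters of $\mathcal R(M)\otimes\kappa(\mathfrak p)$. By Nakayama's lemma $\mathcal R(M)$ is finite over the subalgebra they generate. They are therefore algebraically independent, and they form a basis of $M\otimes\operatorname{Frac}R$. The subalgebra is thus normal and has the same fraction field as $\mathcal R(M)$, so the two coincide. Now compare the parts of degree one. ∎

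## 4. A module-theoretic generalization of Theorem 1.1

**Theorem 4.1.** *Let $R$ be a regular domain and $\rho=\operatorname{rk}(A\cap B)$. If $T$ has grade at least $\rho+2$, then $Y_M\cap Y_N=\emptyset$. Consequently, for every prime $\mathfrak p$,*
$$\ell_{\mathfrak p}(M)+\ell_{\mathfrak p}(N)\le q,\qquad\text{that is,}\qquad \delta_{\mathfrak p}(M)+\delta_{\mathfrak p}(N)\le\rho .$$

*Proof.* The assertion is local, so we may take $P=R^q$. Since $T$ is torsion, (2) holds. By Theorem 5.1 below, every irreducible component of $\pi(Y_M\cap Y_N)$ has codimension at most $\rho+1$. By (3) this set lies in $\operatorname{Supp}T$, which has codimension at least $\rho+2$. It is therefore empty.

The fibers of $Y_M$ and $Y_N$ over $\mathfrak p$ are now disjoint closed subsets of $\mathbb P^{q-1}_{\kappa(\mathfrak p)}$. Hence $(\ell_{\mathfrak p}(M)-1)+(\ell_{\mathfrak p}(N)-1)<q-1$. ∎

For $\rho=0$, Lemma 3.2 turns the conclusion into the projectivity of $\overline M$ and $\overline N$.

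## 5. A geometric generalization of Theorem 1.1

**Theorem 5.1.** *Let $R$ be a regular domain. Let $\mathcal R_1,\mathcal R_2$ be graded factor domains of $R[u_1,\dots,u_q]$ that contain $R$, of transcendence degrees $r_1,r_2$ over $R$ with $r_1+r_2\le q$. Put $Y_i=\operatorname{Proj}\mathcal R_i\subseteq\mathbb P^{q-1}_R$. Then every irreducible component of $\pi(Y_1\cap Y_2)$ has codimension at most $q-r_1-r_2+1$ in $\operatorname{Spec}R$.*

Serre's inequality says that $Y_1\cap Y_2$ has at least the expected dimension. The theorem says that its image in the base is still that large.

We first fix some notation. Let $O$ be a universally catenary ring and $\mathcal C$ a standard graded $O$-algebra, that is, a graded factor of a polynomial ring in variables of degree one. For a sequence $w=w_1,\dots,w_q$ in $\mathcal C_1$, let $W(\mathcal C)$ be the image of $\operatorname{Proj}\mathcal C/(w)$ in $\operatorname{Spec}O$. This set is closed.

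If $E$ is a f.g. graded $\mathcal C$-module, the Koszul homology $H_i(w;E)$ is finitely generated over $\mathcal C/(w)$. Its part of degree $m$ is therefore supported in $W(\mathcal C)$ for $m\gg0$. When $(O,\mathfrak n)$ is local and $W(\mathcal C)\subseteq\{\mathfrak n\}$, the numbers
$$\chi_m(w;E)=\sum_i(-1)^i\operatorname{length}_O H_i(w;E)_m$$
are thus defined for $m\gg0$, and they are additive in short exact sequences.

We will also use the dimension formula: if $O$ is a local domain and $\mathcal C\supseteq O$ is a domain of transcendence degree $s$, then $\dim\mathcal C=\dim O+s$.

The key lemma is a positivity statement of the kind familiar from Buchsbaum–Rim multiplicities (cf. [KT1]). We prove the form that we need.

**Lemma 5.2.** *Let $(O,\mathfrak n)$ be local and $W(\mathcal C)=\{\mathfrak n\}$. If $\dim\mathcal C/\mathfrak Q>q$ for every minimal prime $\mathfrak Q$ of $\mathcal C$, then $\chi_m(w;\mathcal C)>0$ for $m\gg0$.*

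*Proof.* Take a graded prime filtration of $\mathcal C$. Every minimal prime occurs in it, and $W(\mathcal C/\mathfrak Q)\neq\emptyset$ for some minimal prime $\mathfrak Q$. So it suffices to prove the following for a *domain* $\mathcal C$ with $W(\mathcal C)\subseteq\{\mathfrak n\}$: for $m\gg0$ we have $\chi_m(w;\mathcal C)\ge0$, with strict inequality if $W(\mathcal C)\ne\emptyset$ and $\dim\mathcal C>q$.

Put $I=(w)$ and $G=\bigoplus_jI^j/I^{j+1}$, with the grading inherited from $\mathcal C$. Then $G$ is standard graded. Let $w^*$ be the image of $w$ in $I/I^2$, so that $G/(w^*)=\mathcal C/I$. In each degree the Koszul complex $K(w;\mathcal C)$ has a finite filtration whose associated graded complex is $K(w^*;G)$. Its spectral sequence gives
$$\chi_m(w;\mathcal C)=\chi_m(w^*;G)\qquad(m\gg0).$$

Let $J=(\mathcal C/I)_+\subseteq G$. Since $W(\mathcal C)\subseteq\{\mathfrak n\}$, the ideal $\mathfrak nJ$ is nilpotent. Consider a factor $G/\mathfrak P$, up to shift, in a graded prime filtration of $G$.

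- If $J\subseteq\mathfrak P$, then $G/(\mathfrak P,w^*)$ is concentrated in degree zero. The factor contributes $0$ for $m\gg0$.
- If $J\not\subseteq\mathfrak P$, then $G/\mathfrak P$ is standard graded over the field $O/\mathfrak n$. Its contribution is the $q$-th difference of its Hilbert polynomial. For $m\gg0$ this is positive if $\dim G/\mathfrak P>q$, and zero otherwise.

This proves nonnegativity. If $W(\mathcal C)\neq\emptyset$, then $J$ is not nilpotent, so some minimal prime $\mathfrak P$ of $G$ does not contain it. Now $G=\mathcal C[It,t^{-1}]/(t^{-1})$, and $\mathcal C[It,t^{-1}]$ is a catenary domain in which the maximal ideal $(\mathfrak n,\mathcal C_+,It,t^{-1})$ has height $\dim\mathcal C+1$. The prime $\mathfrak P$ corresponds to a height one prime inside this ideal. Hence $\dim G/\mathfrak P=\dim\mathcal C$, which gives the strict inequality. ∎

A first consequence is the inequality of Kleiman and Thorup.

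**Corollary 5.3** (cf. [KT2, (1.3)]). *If $\mathcal C\supseteq O$ is a domain of transcendence degree $s$, then every irreducible component of $W(\mathcal C)$ has codimension at most $\max\{0,q-s+1\}$.*

*Proof.* Localize at the generic point of a component, so that $W(\mathcal C)=\{\mathfrak n\}$. Suppose $\dim O>\max\{0,q-s+1\}$, and choose $0\ne a\in\mathfrak n$. Then $W(\mathcal C/a\mathcal C)=\{\mathfrak n\}$, and every minimal prime of $\mathcal C/a\mathcal C$ has dimension $\dim O+s-1>q$. Lemma 5.2 gives $\chi_m(w;\mathcal C/a\mathcal C)>0$ for $m\gg0$. But $a$ is a nonzerodivisor of degree zero, so this number vanishes by additivity. ∎

*Proof of Theorem 5.1.* Put $s=r_1+r_2$ and $h=q-s+1\ge1$. Localize at the generic point of a component. Then $(R,\mathfrak m)$ is regular local, say of dimension $n$, and $\pi(Y_1\cap Y_2)=\{\mathfrak m\}$. Suppose that $n>h$. We will compute one Euler characteristic in two ways.

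*Step 1: Completion.* Each graded part of $\mathcal R_i$ is finitely generated and torsion-free, so it embeds in a free module of finite rank. Hence $\mathcal R_i\otimes_R\widehat R$ is torsion-free over $\widehat R$, and its minimal primes contract to zero. Its generic fiber arises from an affine domain by a field extension, so it is equidimensional of dimension $r_i$. Choose a point of the intersection over $\widehat R$, and replace each $Y_i$ by an irreducible component of its base change through this point. All assumptions are preserved, so we may take $R$ complete.

By Cohen's structure theorem, $R$ dominates a complete discrete valuation ring $(D,tD)$ with the same residue field. In equal characteristic take $D=k[[t]]$, with $k$ a coefficient field and $t$ a regular parameter. Otherwise take a Cohen ring. Then
$$R=S/(f),\qquad S=D[[x_1,\dots,x_n]],\qquad f\ne0 .$$

*Step 2: Doubling the base.* Let $S'=D[[x,y]]$, with a second set of $n$ variables. For f.g. $S$-modules $E,F$ put $E\boxtimes F=E\otimes_SS'\otimes_SF$, where $S$ acts through $x$ on the left and through $y$ on the right. Extend this degreewise to graded modules.

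If $E$ is $D$-torsion-free, then $y_1,\dots,y_n,t$ is a regular sequence on $E\boxtimes S=E[[y]]$. By the local flatness criterion $E[[y]]$ is flat over $D[[y]]$, so $E\boxtimes-$ is exact. The same holds with the sides exchanged. In particular
$$O=R\boxtimes R=S'/(f(x),f(y))$$
is a local complete intersection of dimension $2n-1$, flat over both copies of $R$.

Let $\mathcal C=\mathcal R_1\boxtimes\mathcal R_2$. With the total grading it is a factor of $O[u,v]$, where $v$ is the second copy of $u$. By exactness its graded parts embed in free $O$-modules. A minimal prime $\mathfrak Q$ of $\mathcal C$ therefore contracts to a prime $\mathfrak q$ consisting of zerodivisors of $O$. As $O$ is Cohen–Macaulay, $\mathfrak q$ is minimal, and by flatness it contracts to zero in both copies of $R$. Thus $\mathcal C\otimes_O\kappa(\mathfrak q)$ is a tensor product of equidimensional affine algebras of dimensions $r_1$ and $r_2$. We conclude that
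$$\dim O/\mathfrak q=2n-1,\qquad \operatorname{trdeg}_{O/\mathfrak q}\mathcal C/\mathfrak Q=s. \tag{4}$$

Set $z_j=x_j-y_j$, $w_i=u_i-v_i$, and $W=W(\mathcal C)$. Since
$$\mathcal C/(z,w)=\mathcal R_1\otimes_{R[u]}\mathcal R_2,$$
the set $W\cap V(z)$ consists of the closed point. So $W\neq\emptyset$ and $\dim W\le n$. On the other hand, $W$ is the union of the sets $W(\mathcal C/\mathfrak Q)$. By (4) and Corollary 5.3, each component of $W$ has dimension at least $2n-1-h\ge n$. Hence every generic point $\eta$ of $W$ satisfies $\dim O/\eta=n$, and $z$ is a system of parameters of $O/\eta$.

*Step 3: Positivity.* By (4), every minimal prime of $\mathcal C_\eta$ has dimension $(n-1)+s>q$. Lemma 5.2 over $O_\eta$ gives $\chi_m(w;\mathcal C_\eta)>0$ for $m\gg0$.

For a f.g. $O$-module $H$ supported in $W$, the Koszul Euler characteristic of $z$ is a multiplicity and satisfies the associativity formula [BH, §4.7]:
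$$\chi(z;H)=\sum_\eta e(z;O/\eta)\operatorname{length}H_\eta,\qquad e(z;O/\eta)>0 .$$
Apply this to $H=H_i(w;\mathcal C)_m$. Give the $z_j$ degree zero. The spectral sequence of the double Koszul complex yields, for $m\gg0$,
$$\sum_i(-1)^i\operatorname{length}H_i(z,w;\mathcal C)_m=\sum_\eta e(z;O/\eta)\,\chi_m(w;\mathcal C_\eta)>0. \tag{5}$$

*Step 4: Vanishing.* Resolve $\mathcal R_2$ by f.g. graded free $S[v]$-modules $F_\bullet$. Then $\mathcal R_1\boxtimes F_\bullet$ resolves $\mathcal C$. Its terms are sums of shifts of $\mathcal R_1\boxtimes S[v]$. Because $S'=S[[z]]$, the sequence $w,z$ is regular on this module, with quotient $\mathcal R_1$. Therefore
$$H_i(z,w;\mathcal C)\cong\operatorname{Tor}_i^{S[u]}(\mathcal R_1,\mathcal R_2).$$
Write $\tau_i=\operatorname{Tor}_i^{R[u]}(\mathcal R_1,\mathcal R_2)$. The change of rings sequence for $R[u]=S[u]/(f)$ reads
$$\cdots\to\tau_{i-1}\to\operatorname{Tor}_i^{S[u]}(\mathcal R_1,\mathcal R_2)\to\tau_i\to\tau_{i-2}\to\cdots,$$
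and it preserves degrees since $f$ has degree zero. As $R[u]$ has finite global dimension, only finitely many $\tau_i$ are nonzero. Their parts of large degree have finite length, because $Y_1\cap Y_2$ lies over $\mathfrak m$. So for $m\gg0$ the left side of (5) equals
$$\sum_i(-1)^i\bigl(\operatorname{length}(\tau_i)_m+\operatorname{length}(\tau_{i-1})_m\bigr)=0 .$$
This contradicts (5). ∎

## 6. When does the bound hold for numbers of generators?

One may hope to strengthen Theorem 4.1 to $\mu(\overline M_{\mathfrak p})+\mu(\overline N_{\mathfrak p})\le q$. This is possible for $\rho\le1$, by the splitting argument of [Ba, Lemma 5.2], and for no larger $\rho$.

**Proposition 6.1.** *Let $R$ be a regular domain. If $\rho\le1$ and $T$ has grade at least $\rho+2$, then $P\to\overline M\oplus\overline N$ is surjective.*

*Proof.* We may take $R$ local. By Theorem 4.1 and Lemma 3.2 one of the two torsion-free factors is free, say $\overline N$. Then $B'=\ker(P\to\overline N)$ is free. Let $U$ be its image in $\overline M$. The cokernel of $P\to\overline M\oplus\overline N$ is $T'=\overline M/U$. It is a factor of $T$, so it has grade at least $\rho+2$.

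The kernel $K$ of $B'\to U$ is reflexive of rank $\rho$. Since $R$ is factorial, $K\cong R^\rho$. The outer terms of the exact sequence
$$\operatorname{Ext}^1(T',B')\to\operatorname{Ext}^1(T',U)\to\operatorname{Ext}^2(T',K)$$
therefore vanish. So the torsion module $T'$ is a direct summand of $\overline M$, and $T'=0$. ∎

**Example 6.2.** Let $R=\mathbb C[x_1,\dots,x_4]$ and consider the equations $dF=0$ for a $2$-form $F$, so that $q=6$. Here $M$ is the image of the Koszul differential $\bigwedge^2R^4\to R^4$. It is torsion-free of rank $3$ and needs six generators at the origin.

Let $B$ be generated by the five constant equations which say that $F=g\omega$ for a function $g$ and a fixed constant symplectic form $\omega$. Then $N\cong R$. As $dg\wedge\omega=0$ forces $dg=0$, we get $T\cong R/(x_1,\dots,x_4)$. Thus $\rho=2$ and $\operatorname{grade}T=4$, but at the origin $\mu(M)+\mu(N)=7>q$.

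To get any $\rho>2$, use a constant $2$-form $\omega$ of rank at least $4$ in $n=\rho+2$ variables. Then $q=\binom n2$, $\operatorname{rk}M=n-1$, $N\cong R$, and $T\cong R/(x_1,\dots,x_n)$, so again $\mu(M)+\mu(N)=q+1$.

## 7. The least rank of a controller

In this section $k$ is an infinite field, $R=k[x_1,\dots,x_n]$ with $n\ge1$, and $P=R^q$. The plant $A$ is fixed and $B$ varies.

We use the following observation. Given finitely many closed subsets of $\mathbb A^n\times\mathbb P^{q-1}$, there are $b$ linear forms in $u$ with coefficients in $k$ that lower the dimension of each subset by at least $b$, or make it empty. Indeed, choose each form so that it vanishes on no irreducible component obtained so far. We call such forms, viewed as elements of $k^q\subseteq P$, *general constant rows*.

The first result concerns plants with isolated singularities. Its proof uses Lyubeznik's theorem [Ly]: a f.g. nonprojective $R$-module $U$ is generated by
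$$\max\{\mu(U_{\mathfrak p})+\dim R/\mathfrak p\ :\ U_{\mathfrak p}\text{ is not free}\}$$
elements.

**Theorem 7.1.** *Suppose that $M_{\mathfrak p}$ is free for every nonmaximal prime $\mathfrak p$, and let $1\le c\le n$. Among all $B\le R^q$ with $\operatorname{grade}T\ge c$, the least redundancy is*
$$\min\{c-1,\ \delta(M)\}.$$

*Proof.* If $\operatorname{grade}T\ge c$ and $\rho\le c-2$, then $\rho\ge\delta(M)$ by Theorem 4.1. This is the lower bound. For the upper bound, let $r=\operatorname{rk}M$ and let $\Sigma$ be the finite set of closed points at which $M$ is not free.

First let $B$ be generated by $r+c-1$ general constant rows. They cut $Y_M$, which has dimension at most $n+r-1$, down to dimension at most $n-c$. Outside $\Sigma$ we have $Y_M=\mathbb P(M)$, so (3) gives $\dim T\le n-c$. By (2), $\rho\le c-1$.

Next put $b=r+\delta(M)$. The fibers of $Y_M$ over $\Sigma$ have dimension less than $b$, so $b$ general constant rows have no common zero on them. Let $U_0\le M$ be generated by the images of these rows. The support of $M/U_0$ lies in the union of $\Sigma$ and a closed set disjoint from $\Sigma$. Accordingly $M/U_0=T_1\oplus T_2$, where $T_1$ is supported in $\Sigma$ and $T_2$ outside it.

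Put $U=\ker(M\to T_1)$. For $\mathfrak p\notin\Sigma$ the module $U_{\mathfrak p}=M_{\mathfrak p}$ is free. For $\mathfrak p\in\Sigma$ the module $U_{\mathfrak p}=(U_0)_{\mathfrak p}$ is generated by $b$ elements. Hence $U$ is generated by $b$ elements, by Lyubeznik's theorem or, if $U$ is projective, by the Quillen–Suslin theorem. Let $B$ be generated by lifts of these elements. Then $T\cong T_1$ has finite length, and $\rho\le b-r=\delta(M)$. ∎

For such a plant, a redundancy $\rho$ that achieves codimension $\rho+2$ therefore already suffices for a finite-dimensional interconnection.

The second result allows arbitrary singularities. Let $k$ be algebraically closed and let $A$ be the row module of a matrix $\mathbf a(x)$ with **homogeneous rows**, meaning that the entries of each row are forms of a common degree. Then
$$\mathbb P(M)=\{(\xi,[v])\in\mathbb A^n\times\mathbb P^{q-1}:\mathbf a(\xi)v=0\}.$$
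Let $Z_i$ be its irreducible components, and let $X_i\subseteq\mathbb A^n$ and $L_i\subseteq\mathbb P^{q-1}$ be their projections. Each $Z_i$ is closed and stable under scaling $\xi$. Its fiber over the origin is therefore $\{0\}\times L_i$.

**Theorem 7.2.** *Let $k$ be algebraically closed, let $A$ be generated by homogeneous rows, and let $0\le b\le q$. Then*
$$\min_{\operatorname{rk}B\le b}\dim T=\max_{i:\ \dim L_i\ge b}\ \min\{\dim X_i,\ \dim Z_i-b\},$$
*where an empty maximum is $-1$. The minimum ranges over all submodules $B\le R^q$ of rank at most $b$, homogeneous or not. It is attained by $b$ general constant rows.*

*Proof.* General constant rows have no common zero on $L_i$, hence none on $Z_i$, when $\dim L_i<b$. They cut every other $Z_i$ down to dimension at most $\dim Z_i-b$, and the image of this cut lies in $X_i$. By (3), $\dim T$ is then at most the right side.

Conversely, let $B$ have rank at most $b$ and fix $i$ with $\dim L_i\ge b$. Enlarging $B$ only makes $T$ smaller, so we may assume $\operatorname{rk}N=q-b$. The fiber of $Y_N$ over the origin has dimension at least $q-b-1$, so it meets $L_i$.

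Let $\mathcal R_1$ be the homogeneous coordinate ring of $Z_i$. Its transcendence degree over $k[X_i]$ is $r_1=\dim Z_i-\dim X_i+1$. The domain $\mathcal C=\mathcal R_1\otimes_k\mathcal R(N)$ has transcendence degree $r_1+q-b$ over $O=k[X_i\times\mathbb A^n]$. With $w_j=u_j\otimes1-1\otimes u_j$, the set $W(\mathcal C)$ consists of the pairs $(\xi,\xi')$ such that the fiber of $Z_i$ over $\xi$ meets the fiber of $Y_N$ over $\xi'$. It contains $(0,0)$. By Corollary 5.3, a component through this point has dimension at least
$$\dim X_i+n-\max\{0,b-r_1+1\}=n+\min\{\dim X_i,\dim Z_i-b\}.$$
The $n$ equations $\xi=\xi'$ lower its dimension at $(0,0)$ by at most $n$. What remains lies in $\pi(Z_i\cap Y_N)\subseteq\operatorname{Supp}T$. ∎

The **wave cone** of $\mathbf a$ is $\Lambda=\bigcup_{\xi\ne0}\ker\mathbf a(\xi)\subseteq k^q$. It is closed, being the projection of a closed subset of $\mathbb P^{n-1}\times k^q$. Its real counterpart was introduced by Murat and Tartar in the theory of compensated compactness [Ta].

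**Corollary 7.3.** *Under the assumptions of Theorem 7.2, the least rank of a submodule $B\le R^q$ for which $T$ has finite length is $\dim\Lambda$. It is attained by constant rows.*

*Proof.* Components with $X_i=\{0\}$ contribute at most $0$ in Theorem 7.2. For the others $\dim Z_i>\dim L_i$, so they contribute a positive number exactly when $\dim L_i\ge b$. The union of their sets $L_i$ is the projectivization of $\Lambda$. ∎

For these plants, differential equations with constant coefficients, however many and of whatever order, do no better than pointwise linear constraints of the same rank. For $k=\mathbb C$ and $n\ge2$, a finite-dimensional interconnection requires the following.

| Plant | $\operatorname{rk}M$ | Wave cone | Least $\operatorname{rk}B$ | Least $\rho$ |
|---|---|---|---|---|
| divergence-free fields | $n-1$ | $\mathbb C^n$ | $n$ | $1$ |
| closed $2$-forms | $n-1$ | decomposable forms | $2n-3$ | $n-2$ |
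| closed $1$-forms | $1$ | $\mathbb C^n$ | $n$ | $n-1$ |

*Remark 7.4.* Theorem 7.1 fails if the singular locus is a curve. Let $n\ge4$, and let $L$ be a nontrivial line bundle on a smooth irreducible curve in $\mathbb A^n$. Present $L$ as the cokernel of $\varphi:R^q\to R^a$ and put $M=\operatorname{coker}\varphi^*$. Then $M$ has projective dimension one and is locally free off the curve, so it is torsion-free. Since $\operatorname{Ext}^1(M,R)=L$ is locally cyclic, $M$ is locally generated by $\operatorname{rk}M+1$ elements, and $\delta(M)\le1$.

Suppose that $\rho\le1$ and $\operatorname{grade}T\ge3$. Proposition 6.1 gives an epimorphism $R^q\to M\oplus\overline N$. Its kernel is reflexive of rank at most one, hence free. So $L$ is a direct summand of a cyclic module, which is impossible.

*Remark 7.5.* The restriction to controllers with constant coefficients is essential. By Stafford's theorems [St], a f.g. torsion-free module of rank $r$ over a Weyl algebra in characteristic zero is generated by $r+1$ elements. Over that ring every torsion-free $M$ thus admits a controller with $\rho\le1$ and $T=0$.

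## Appendix A. A partial converse of Theorem 4.1

For modules with sufficiently small singular loci, the inequality of Theorem 4.1 is the only local obstruction.

**Proposition A.1.** *Let $(R,\mathfrak m)$ be a regular local ring with infinite residue field, and suppose $d=q-\operatorname{rk}M-\operatorname{rk}N\ge0$. Assume that $M$ and $N$ are free at all primes of height at most $d+1$. Then the following are equivalent:*

1. $\delta_{\mathfrak m}(M)+\delta_{\mathfrak m}(N)\le d$.
2. *There is an automorphism $g$ of $P$ such that $P/(A+gB)$ has grade at least $d+2$.*

*Proof.* Under the second condition the pair $A,gB$ has redundancy $d$, and $P/gB\cong N$. Theorem 4.1 gives the first condition.

Under the first condition the dimensions of the closed fibers of $Y_M$ and $Y_N$ add up to less than $q-1$. A general linear automorphism over the residue field moves one off the other. Lift it to $g$. Since $\pi$ is proper, $Y_M\cap Y_{P/gB}=\emptyset$. By (3), $P/(A+gB)$ vanishes at every prime at which $M$ and $N$ are both free. ∎

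**Example A.2** (Both bounds are sharp). Let $R=k[x_1,\dots,x_n]$. The ideal $I_j=(x_1,\dots,x_{j+1})$ has $\delta=j$ at the origin. The obvious epimorphism $R^{i+1}\oplus R^{j+1}\to I_i\oplus I_j$ has $T=0$ and $\rho=i+j$. So equality occurs in Theorem 4.1, with any distribution of $\rho$ between the two factors once $n$ is large enough.

Now take $P=R^n\to M=I_{n-1}$, and let $B$ be spanned by the first $j+1<n$ basis vectors. Then $\rho=j$, and $T=I_{n-1}/I_j$ has grade $\rho+1$, while $\delta(M)=n-1>\rho$. So the hypothesis on the grade cannot be weakened.

**Example A.3** (Regularity cannot be dropped). Let $R=k[a,b,c,d]/(ad-bc)$, a normal Cohen–Macaulay domain of dimension three. Let $M=N=(a,b)$, and map $P=R^3$ onto them by the rows $(a,b,0)$ and $(0,a,b)$.

Away from the vertex the ideal $(a,b)$ is invertible. In terms of a local generator, $P\to M\oplus N$ has rows $(\alpha,\beta,0)$ and $(0,\alpha,\beta)$, where $\alpha$ or $\beta$ is a unit. It is therefore surjective there. Hence $\rho=1$ and $\operatorname{grade}T\ge3$. At the vertex $\mathfrak m$ the ideal is not principal, so Lemma 3.2 gives $\delta_{\mathfrak m}(M)+\delta_{\mathfrak m}(N)\ge2>\rho$.

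## References

[Ba] M. Barakat, *On subdirect factors of a projective module and applications to system theory*, arXiv:1305.0058.

[Br] W. Bruns, *The Eisenbud–Evans generalized principal ideal theorem and determinantal ideals*, Proc. Amer. Math. Soc. 83 (1981), 19–24.

[BH] W. Bruns and J. Herzog, *Cohen–Macaulay rings*, revised edition, Cambridge University Press, 1998.

[EE] D. Eisenbud and E. G. Evans, *A generalized principal ideal theorem*, Nagoya Math. J. 62 (1976), 41–53.

[EHU] D. Eisenbud, C. Huneke, and B. Ulrich, *Order ideals and a generalized Krull height theorem*, Math. Ann. 330 (2004); arXiv:math/0205275.

[KT1] S. Kleiman and A. Thorup, *A geometric theory of the Buchsbaum–Rim multiplicity*, J. Algebra 167 (1994), 168–231.

[KT2] S. Kleiman and A. Thorup, *Conormal geometry of maximal minors*, J. Algebra 230 (2000); arXiv:alg-geom/9708018.

[Ly] G. Lyubeznik, *The number of generators of modules over polynomial rings*, Proc. Amer. Math. Soc. 103 (1988), 1037–1040.

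[NR] D. Napp Avelli and P. Rocha, *Autonomous multidimensional systems and their implementation by behavioral control*, Systems Control Lett. 59 (2010), 203–208.

[Ob] U. Oberst, *Multidimensional constant linear systems*, Acta Appl. Math. 20 (1990), 1–175.

[Se] J.-P. Serre, *Algèbre locale, multiplicités*, Lecture Notes in Math. 11, Springer, 1965.

[St] J. T. Stafford, *Module structure of Weyl algebras*, J. London Math. Soc. (2) 18 (1978), 429–442.

[Ta] L. Tartar, *Compensated compactness and applications to partial differential equations*, in: Nonlinear analysis and mechanics: Heriot-Watt Symposium, Vol. IV, Pitman, 1979, 136–212.
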